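\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb R}
\def\Z{\mathbb Z}

\begin{document}

\title{The Degree of a Matched Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A metric on words of length $n$ has degree at most $r$ if it is a sum of
real-valued terms that each involve at most $r$ coordinates. We determine the
order of the least degree of a matched metric for every reasonable memoryless
channel on a finite alphabet that has matched metrics at all lengths. Exactly
four orders occur: $1$, $\sqrt n$, $\sqrt{n\log n}$ and $n$. For the
$Z$-channel the order is $\sqrt{n\log n}$. For a binary asymmetric channel the
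least degree is $\Theta(\sqrt{n\log n})$ or $n-O(1)$, according as a ratio of
log-likelihoods is irrational or rational.
\end{abstract}

\section{Introduction}

The Hamming and Lee metrics owe much of their usefulness to being
\emph{additive}: the distance between two words is a sum of contributions of
single coordinates. Each is also \emph{matched} to a memoryless channel, meaning
that on every code the nearest codewords are exactly the most likely ones.
Firer and Walker \cite{FW} showed that many more channels come within reach once
additivity is given up. They built a metric matched to the $n$-fold $Z$-channel,
conjectured that one exists for every binary asymmetric channel (BAC), and
observed that the triangle inequality can always be arranged by squeezing the
distances into a short interval.

We ask how far these results can be improved in the direction of additivity.
Could a metric matched to the $Z$-channel be a sum of terms involving two
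coordinates each, or ten, or $\log n$? We call the number of coordinates needed
per term the \emph{degree} of the metric. The terms may have either sign.

The matching problem is due to Massey \cite{Massey}. Additive matched metrics
were studied by Chiang and Wolf \cite{CW} and by S\'eguin \cite{Seguin}, who
showed that asymmetric binary channels have none that works at all lengths.
Qureshi \cite{Qureshi} proved the conjecture of \cite{FW}, and Poplawski
\cite{Pop} proved the version in which ties may be broken. D'Oliveira and Firer
\cite{DF} gave an algorithm that finds a matched metric when there is one.
Cotardo and Ravagnani \cite{CR} work with additive functions that describe the
BAC but are not metrics. To our knowledge, no earlier work gives a lower bound
on the degree that grows with $n$, or a matched metric of degree $o(n)$ for the
$Z$-channel or a BAC.

We settle the question up to constant factors for every reasonable memoryless
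channel on a finite alphabet that has matched metrics at all lengths. The answer
is read from the single-letter log-likelihood cost. If this cost satisfies the
metric axioms, degree $1$ suffices. If it fails only the triangle inequality,
the least degree is $\Theta(\sqrt n)$. If it fails symmetry, the least degree is
$\Theta(\sqrt{n\log n})$, unless the costs satisfy an arithmetic relation that
we call resonance, in which case it is $\Theta(n)$.

Our tools come from the approximation of Boolean functions by polynomials:
symmetrization \cite{MP}, its combination with Markov's inequalities
\cite{NS,Paturi}, and the small-error approximation of the OR function
\cite{KLS,BCWZ}. Lower bounds from that theory do not apply directly, because a
channel prescribes only the order of the distances from each received word. The
main step is to show that, for a metric of low degree, these orders force many
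distances to be nearly equal.

Section~\ref{sec:def} contains the definitions, the main theorems and the facts
about polynomials that we use. In Section~\ref{sec:sym} we treat symmetric
costs, in Section~\ref{sec:asym} asymmetric costs, including the $Z$-channel,
and in Section~\ref{sec:res} resonance.

\section{Matched metrics and their degrees}\label{sec:def}

Throughout, $W$ is a memoryless channel whose input and output alphabet is a
finite set $A$ with $|A|\ge2$, and $W^n$ is its $n$-fold extension. We write
$\Pr(a|b)$ for the probability of receiving $a$ when $b$ is sent. As in
\cite{FW}, we assume that $W$ is \emph{reasonable}: $\Pr(a|a)>\Pr(a|b)$ for
$a\ne b$. The \emph{cost}
\[
c(a,b)=\log\frac{\Pr(a|a)}{\Pr(a|b)}\in[0,\infty]
\]
then vanishes exactly when $a=b$. Any function on $A\times A$ is extended to
pairs of words by summing over coordinates, so that
$\Pr(x|y)=\Pr(x|x)e^{-c(x,y)}$. Implied constants depend only on $W$, and in
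asymptotic arguments $n$ is large in terms of $W$.

A \emph{semimetric} is a symmetric real function that is zero on the diagonal
and positive elsewhere.

\begin{definition}
A semimetric $d$ on $A^n$ is \emph{matched} to $W^n$ if, for all $x,y,z\in A^n$,
\begin{enumerate}
\item[(M1)] $c(x,y)<c(x,z)$ implies $d(x,y)<d(x,z)$; and
\item[(M2)] $c(x,y)=c(x,z)<\infty$ implies $d(x,y)=d(x,z)$.
\end{enumerate}
It is \emph{$\ell$-weakly matched} if \emph{(M1)} holds whenever $y$ and $z$ are
within Hamming distance $\ell$ of $x$.
\end{definition}

Conditions (M1) and (M2) together are condition (2) of \cite{FW}. In particular,
no comparison is prescribed between two inputs that both have likelihood zero.
Weak matching asks much less: ties may be broken at will, and only patterns of
at most $\ell$ errors have to be ranked correctly.

\begin{definition}
The \emph{degree} of a function $d:A^n\times A^n\to\R$ is the least $r$ for
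which
\[
d(x,y)=\sum_{S\subseteq\{1,\dots,n\},\ |S|\le r}d_S(x_S,y_S)
\]
with real-valued functions $d_S$. We write $r_n(W)$ for the least degree of a
metric matched to $W^n$.
\end{definition}

Additive metrics have degree $1$, and every metric has degree at most $n$.

\begin{definition}
The channel $W$ is \emph{resonant} if there are words $x,y$ of equal length and
distinct words $u,v$ of equal length such that
\[
c(x,y)=c(y,x)+c(u,v)<\infty.
\]
\end{definition}

A channel with symmetric cost is never resonant, so the four cases of our main
result are exclusive and exhaustive.

\begin{theorem}\label{thm:main}
Let $W$ be reasonable, and suppose that $W^n$ has a matched metric for every
$n$.
\begin{enumerate}
\item[(a)] If $c$ is symmetric and satisfies the triangle inequality, then
$r_n(W)=1$.
\item[(b)] If $c$ is symmetric and violates the triangle inequality, then
$r_n(W)=\Theta(\sqrt n)$.
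\item[(c)] If $c$ is not symmetric and $W$ is not resonant, then
$r_n(W)=\Theta(\sqrt{n\log n})$.
\item[(d)] If $W$ is resonant, then $r_n(W)=\Theta(n)$. If in addition all
transition probabilities are positive, then $r_n(W)=n-O(1)$.
\end{enumerate}
The lower bounds in \emph{(c)} and \emph{(d)} also hold for matched semimetrics.
\end{theorem}

The linear bound in (d) is caused by ties. The other lower bounds survive when
ties may be broken and only $O(\log n)$ errors are considered.

\begin{theorem}\label{thm:weak}
Under the hypotheses of Theorem~\ref{thm:main} there is an $\ell_0=\ell_0(W)$
such that, uniformly for $\ell_0\le\ell\le n$, the least degree of an
$\ell$-weakly matched metric is $\Theta(\sqrt n)$ in case \emph{(b)} and
$\Theta\bigl(\sqrt{n\min\{\ell,\log n\}}\bigr)$ in cases \emph{(c)} and
\emph{(d)}.
\end{theorem}

For the channels considered in \cite{FW} we obtain the following.

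\begin{corollary}\label{cor:binary}
Let $W$ be the binary channel with $\Pr(1|0)=p$ and $\Pr(0|1)=q$, where
$0\le p<q<\frac12$. If $p>0$ and the number
\[
S(p,q)=\frac{\log((1-p)/q)}{\log((1-q)/p)}
\]
is rational, then $r_n(W)=n-O(1)$. Otherwise, and in particular for the
$Z$-channel $(p=0)$, we have $r_n(W)=\Theta(\sqrt{n\log n})$.
\end{corollary}

\begin{proof}
Matched metrics exist by \cite{FW,Qureshi}. Put $\alpha=c(0,1)$ and
$\beta=c(1,0)$. Then $\alpha<\beta$, because $p(1-p)<q(1-q)$. If $p=0$, then
$c(x,y)$ and $c(y,x)$ are both finite only for $x=y$, so $W$ is not resonant. If
$p>0$, resonance means that $k(\beta-\alpha)=i\alpha+j\beta$ for some integers
$k$ and $i,j\ge0$ with $i+j>0$. This is possible exactly when
$\alpha/\beta=S(p,q)$ is rational.
\end{proof}

The function $S$ was introduced in \cite{QCRF}, where its rational values are
the boundaries between different decision rules.

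\begin{example}
All four cases occur. The binary symmetric channel is in case \emph{(a)}. The
channel on $\Z/5\Z$ that adds $0,1,-1$ with probabilities
$\frac12,\frac14,\frac14$ is in case \emph{(b)}; it has matched metrics by
Theorem~\ref{thm:sym} below. The BAC with $(p,q)=(0.1,0.2)$ is in case
\emph{(c)}. The BAC with $(p,q)=(\frac17,\frac37)$ has $S=\frac12$ and is in
case \emph{(d)}.
\end{example}

We now translate the problem into one about polynomials. The \emph{joint type}
of $(x,y)$ is the matrix $\tau$ with $\tau_{ab}=|\{i:x_i=a,\ y_i=b\}|$. We call
$d$ \emph{invariant} if $d(x,y)$ depends only on $\tau$. The next lemma is the
symmetrization of Minsky and Papert \cite{MP}.

\begin{lemma}\label{lem:symm}
A polynomial of degree at most $r$ in the joint type is a function of degree at
most $r$. Conversely, the average of a function of degree at most $r$ over all
simultaneous permutations of the coordinates of $x$ and $y$ is such a
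polynomial. Averaging preserves the properties of being a semimetric, a metric,
matched, or $\ell$-weakly matched.
\end{lemma}

\begin{proof}
Each $\tau_{ab}$ is a sum of one-coordinate terms, which gives the first claim.
Each $d_S$ is a linear combination of indicators of events that fix
$(x_S,y_S)$. If the fixed pair has joint type $k$, the average of the indicator
is a constant multiple of $\prod_{a,b}\binom{\tau_{ab}}{k_{ab}}$, which has
degree $|S|$. Finally, each listed property is preserved by permutations of the
coordinates and by convex combinations.
\end{proof}

In all lower bounds we therefore assume that $d$ is invariant. We will use the
following classical results about a real polynomial $P$ of degree $r$.
\begin{enumerate}
\item[(P1)] (Coppersmith and Rivlin \cite{CoRi}.) There are absolute constants
$C_1,C_2\ge1$ such that, if $r\le N$ and $|P(i)|\le1$ for $i=0,\dots,N$, then
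$|P|\le C_1e^{C_2r^2/N}$ on $[0,N]$.
\item[(P2)] (V.~A.~Markov; see \cite{Rivlin}.) For $m\ge1$ we have
$\max_{[0,N]}|P^{(m)}|\le\frac{(2r^2/N)^m}{m!}\max_{[0,N]}|P|$.
\item[(P3)] (A case of Paturi's theorem \cite{Paturi}.) If $P(0)=0$ and
$|P(i)-1|\le\frac13$ for all integers $i$ with $1\le|i|\le N$, then
$r=\Omega(N)$.
\end{enumerate}
Write $\Delta P(i)=P(i+1)-P(i)$.

\begin{lemma}\label{lem:diff}
There is an absolute constant $\kappa>0$ with the following property. Let
$1\le m\le N$ and $0<\eta\le1$. If $|P(i)|\le1$ for $i=0,\dots,N$ and
$|\Delta^mP(j)|\ge\eta^m$ for some $0\le j\le N-m$, then
$\deg P\ge\kappa\sqrt{\eta mN}$.
\end{lemma}

\begin{proof}
Let $r=\deg P$. We may assume that $r^2\le mN$, so that $|P|\le C_1e^{C_2m}$ on
$[0,N]$ by (P1). Now $\Delta^mP(j)=P^{(m)}(\xi)$ for some $\xi\in[j,j+m]$. By
(P2) and $m!\ge(m/e)^m$,
\[
\eta^m\le\left(\frac{2C_1e^{C_2+1}r^2}{mN}\right)^m.\qedhere
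\]
\end{proof}

\begin{lemma}\label{lem:growth}
Let $N\ge40$, $1\le r\le N/10$ and $\deg P\le r$. There is an integer
$k_1\in[N/2,5N/8]$ such that $|P|\le e^{4r}|P(k_1)|$ on $[N/2,N]$.
\end{lemma}

\begin{proof}
Put $s=\lfloor N/(10r)\rfloor\ge N/(20r)$ and interpolate at the nodes
$\lceil N/2\rceil+is$, $0\le i\le r$, which lie in $[N/2,5N/8]$. On $[N/2,N]$
the absolute values of the Lagrange basis polynomials sum to at most
\[
\sum_{i=0}^r\frac{(N/2)^r}{s^r\,i!\,(r-i)!}=\frac{(N/s)^r}{r!}\le(20e)^r<e^{4r}.
\]
Take for $k_1$ a node at which $|P|$ is largest.
\end{proof}

For the constructions we need two polynomials that rise quickly. The second is
a polynomial form of the small-error search algorithm of Buhrman, Cleve, de Wolf
and Zalka \cite[Theorem~3]{BCWZ}; see also Sherstov \cite{Sherstov}.

\begin{lemma}\label{lem:cheb}
Let $1\le m\le N$ be integers.
\begin{enumerate}
\item[(i)] There is a strictly increasing polynomial $f$ of degree $O(\sqrt N)$
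with $f(0)=0$, $f(1)=1$ and $f(N)\le\frac54$.
\item[(ii)] There is a polynomial $E=E_{N,m}$ of degree at most $5\sqrt{Nm}$
with $E(0)=1$, $E(1)=\dots=E(m)=0$ and $|E|\le2^{-m}$ on $[m,N]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_s$ be the Chebyshev polynomial of degree $s$, put $h=N/s^2$, and consider
the Fej\'er kernel
\[
F(t)=\frac{h\,(1-T_s(1-2t/N))}{2t}.
\]
It is a polynomial of degree $s-1$, and
$F(N\sin^2\vartheta)=\bigl(\sin(s\vartheta)/(s\sin\vartheta)\bigr)^2$. Hence
$F(0)=1$, $0\le F(t)\le h/t$ on $(0,N]$, and $F\ge4/\pi^2$ on $[0,h]$.

For (i), take $s=\lceil\sqrt{28N}\rceil$ and $f(t)=\int_0^tF^2\big/\int_0^1F^2$.
Since $\int_0^1F^2\ge h/7$ and $\int_1^NF^2\le h^2$, we get
$f(N)\le1+7h\le\frac54$.

For (ii), take $s=\lceil\sqrt{2N/m}\rceil$, so that $F\le\frac12$ on $[m,N]$.
For $1\le j\le m$ put $s_j=\lceil\sqrt{N/j}\rceil$ and
$\gamma_j=(1-\cos\frac{\pi}{2s_j})/j<2/N$. The polynomial
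$T_{s_j}(1-\gamma_jt)$ is $1$ at $0$, vanishes at $j$, and is bounded by $1$ in
absolute value on $[0,N]$. Set
$E(t)=F(t)^m\prod_{j=1}^mT_{s_j}(1-\gamma_jt)$. Its degree is at most
$\sqrt{2Nm}+2\sqrt{Nm}+m\le5\sqrt{Nm}$.
\end{proof}

\section{Channels with symmetric cost}\label{sec:sym}

When $c$ is symmetric, the only obstacle is the triangle inequality. The
squeezing lemma of \cite{FW} removes it. We show that squeezing can be done with
degree $O(\sqrt n)$ and that no other repair does better.

\begin{theorem}\label{thm:sym}
Suppose that $c$ is symmetric. If $c$ satisfies the triangle inequality, then
$W^n$ has a matched metric of degree $1$. If not, then $W^n$ has a matched
metric of degree $O(\sqrt n)$, and there is an $\ell_0$ such that every
$\ell_0$-weakly matched metric has degree $\Omega(\sqrt n)$.
\end{theorem}

\begin{proof}
The first claim is the classical additive case. If $K$ exceeds $n$ times every
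finite single-letter cost, then $\min\{c,K\}$ is a metric on $A$ whose additive
extension is matched.

\textbf{The construction:} Rescale $c$ so that $c(a,b)\ge1$ for $a\ne b$. Let
$\sigma(a,b)$ equal $c(a,b)$ when this is finite and $1$ otherwise, and let
$\iota(a,b)$ be the indicator of $c(a,b)=\infty$. Take $f$ from
Lemma~\ref{lem:cheb}(i) with $N=\lceil n\max_{a,b}\sigma(a,b)\rceil$, and set
\[
d(x,y)=f(\sigma(x,y))+\tfrac12f(\iota(x,y)).
\]
Then $d(x,x)=0$. For $x\ne y$ we have $d(x,y)=f(c(x,y))\in[1,\frac54]$ if the
cost is finite, and $d(x,y)\in[\frac32,\frac{15}8]$ otherwise. So $d$ is matched
and has degree $O(\sqrt n)$. It is a metric because all nonzero distances lie in
$[1,2]$.

\textbf{The lower bound:} Let $d$ be an invariant $\ell_0$-weakly matched metric
of degree $r$, with $\ell_0$ to be chosen. Name three letters so that
$c(0,2)>c(0,1)+c(1,2)$. The words $u=012$, $v=102$ and $w=201$ are
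rearrangements of one another, and their costs are
\begin{gather*}
s_1=c(u,v)=2c(0,1),\qquad s_2=c(v,w)=2c(1,2),\\
s_3=c(u,w)=c(0,2)+c(0,1)+c(1,2)>s_1+s_2.
\end{gather*}
Here $s_1,s_2$ are finite and positive. Choose an integer $t$ so large that
$j=\lfloor ts_2/s_1\rfloor+1$ and $J=t+j+1$ satisfy
\begin{equation}\label{eq:tj}
ts_2<js_1\qquad\text{and}\qquad Js_1<ts_3 .
\end{equation}
This is possible since $Js_1\le t(s_1+s_2)+2s_1$. Set $\ell_0=3J$.

Let $N=\lfloor n/3\rfloor$. Put $v_i=v^iu^{N-i}$ and $y=w^tu^{N-t}$, all padded
to length $n$ by the same suffix. By Lemma~\ref{lem:symm}, the ratio
$Q(i)=d(v_0,v_i)/d(v_0,v_1)$ is a polynomial in $i$ of degree at most $r$. By
invariance, $d(v_i,v_{i'})$ depends only on $|i-i'|$, so the triangle inequality
gives $0\le Q(i)\le i$ for $i=0,\dots,N$. Using \eqref{eq:tj} and (M1) at the
received words $v_0$ and $v_t$, we get
\[
d(v_0,v_J)<d(v_0,y)\le d(v_0,v_t)+d(v_t,y)<d(v_0,v_t)+d(v_t,v_{t+j}).
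\]
Hence $Q(J)<Q(t)+Q(j)\le J-1$.

Since $Q(0)=0$, the function $R(i)=Q(i+1)/(i+1)$ is a polynomial. It takes
values in $[0,1]$ at $0,\dots,N-1$, and it has $R(0)=1$ and $R(J-1)<1-1/J$. Thus
$|\Delta R(i)|\ge J^{-2}$ for some $0\le i\le J-2$. Lemma~\ref{lem:diff} with
$m=1$ gives $r=\Omega(\sqrt n)$.
\end{proof}

This proves cases (a) and (b) of Theorem~\ref{thm:main} and case (b) of
Theorem~\ref{thm:weak}.

\section{The $Z$-channel and other asymmetric channels}\label{sec:asym}

We begin with the lower bound, which uses only two letters of the alphabet.

\begin{theorem}\label{thm:lower}
Suppose that $c$ is not symmetric.
\begin{enumerate}
\item[(i)] Every semimetric on $A^n$ satisfying \emph{(M1)} has degree
$\Omega(\sqrt{n\log n})$.
\item[(ii)] There is an $\ell_0$ such that, for $\ell_0\le\ell\le n$, every
$\ell$-weakly matched metric has degree
$\Omega\bigl(\sqrt{n\min\{\ell,\log n\}}\bigr)$.
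\end{enumerate}
\end{theorem}

\begin{proof}
Name two letters so that $\alpha=c(0,1)<\beta=c(1,0)\le\infty$. Fix $\theta$
with $\alpha/\beta<\theta<1$, and put $B=1/(1-\theta)$. Fix an integer $t_0\ge1$
such that $\lfloor\theta t\rfloor\ge1$ and
$\lfloor\theta t\rfloor\beta>t\alpha$ for all integers $t>t_0$. Set
$\ell_0=2t_0$.

Let $d$ be an invariant $\ell$-weakly matched semimetric of degree $r$, where
$\ell=n$ in part (i). We may assume that $r\le n^{2/3}$. Put $x_k=0^k1^{n-k}$
and
\[
g(k,t)=d(x_k,x_{k-t}),\qquad G(k)=g(k,t_0).
\]
By Lemma~\ref{lem:symm}, these are polynomials of degree at most $r$. We have
$c(x_k,x_{k-t})=t\alpha$ and $c(x_k,x_{k+j})=j\beta$. So $g(k,t)$ is increasing
in the integer $t$ for $0\le t\le\min\{k,\ell\}$, and the symmetry of $d$ gives
\begin{equation}\label{eq:shift}
g(k,t)<g(k+j,j)\qquad\text{if }t\alpha<j\beta,
\end{equation}
provided that $t\le\min\{k,\ell\}$ and $1\le j\le\min\{n-k,\ell\}$.

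\textbf{Trading many errors for few:} We claim that if $k\ge t_0$,
$0\le t\le\min\{k,\ell\}$ and $k+Bt\le n$, then
\begin{equation}\label{eq:trade}
g(k,t)\le G(k')\quad\text{for some integer }k'\in[k,k+Bt].
\end{equation}
For $t\le t_0$ take $k'=k$. For $t>t_0$ apply \eqref{eq:shift} with
$j=\lfloor\theta t\rfloor<t$ and use induction on $t$. The range is respected
because $j+Bj\le(1+B)\theta t\le Bt$.

\textbf{Choosing the received word:} Let $k$ be an integer in $[n/2,n]$ that
maximizes $G(k)e^{-32rk/n}$. Lemma~\ref{lem:growth} gives an integer
$k_1\in[n/2,5n/8]$ with $G(k)\le e^{4r}G(k_1)$, while maximality gives
$G(k)\ge e^{32r(k-k_1)/n}G(k_1)$. Since $G(k_1)>0$, we conclude that
$k\le k_1+n/8\le3n/4$.

Put $N=\lfloor n/(4Bt_0)\rfloor$ and $Q(i)=g(k,it_0)/G(k)$, so that $Q(0)=0$.
Maximality also gives $G(k')\le e^{32r(k'-k)/n}G(k)$ for integers $k\le k'\le n$.
Together with \eqref{eq:trade}, this yields
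\begin{equation}\label{eq:flat}
1\le Q(i)\le e^{8ri/N}\qquad\text{for integers }1\le i\le\min\{N,\ell/t_0\}.
\end{equation}

Let $m=\min\{\lfloor\ell/t_0\rfloor,\lfloor\frac14\log_2n\rfloor\}\ge2$. Since
$r\le n^{2/3}$ and $2^m\le n^{1/4}$, we have $rm/N=o(2^{-m})$. We also note that,
for any polynomial $P$ with $P(0)=0$,
\begin{equation}\label{eq:jump}
\max_{i=1,\dots,m}|P(i)-1|\le2^{-m-1}\quad\text{implies}\quad
|\Delta^mP(0)|\ge\tfrac12 .
\end{equation}
Indeed, $\Delta^mP(0)=\sum_{i=0}^m(-1)^{m-i}\binom mi(P(i)-1)$. The term $i=0$
has absolute value $1$, and the others total at most $\frac12$.

\textbf{Proof of (i):} Here \eqref{eq:flat} holds for all $1\le i\le N$. The
polynomial $P(i)=Q(i)(1-i/N)^{8r}$ has degree at most $9r$, vanishes at $0$, and
satisfies
\[
\max\{0,1-8ri/N\}\le P(i)\le1\qquad(i=1,\dots,N).
\]
By \eqref{eq:jump}, $|\Delta^mP(0)|\ge\frac12$. Lemma~\ref{lem:diff} with
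$\eta=\frac12$ gives $9r\ge\kappa\sqrt{mN/2}=\Omega(\sqrt{n\log n})$.

\textbf{Proof of (ii):} Taking $t=j=t_0$ in \eqref{eq:shift} shows that
$G(k')<G(k'+t_0)$ for $t_0\le k'\le n-t_0$. By the triangle inequality,
\[
g(k,it_0)\le\sum_{s=0}^{i-1}G(k-st_0)\le iG(k)\qquad(i=1,\dots,N).
\]
So the polynomial $R(i)=Q(i+1)/(i+1)$ takes values in $[0,1]$ at $0,\dots,N-1$.
The identity $i\binom mi=m\binom{m-1}{i-1}$ gives
$\Delta^mQ(0)=m\Delta^{m-1}R(0)$. By \eqref{eq:flat} and \eqref{eq:jump},
\[
|\Delta^{m-1}R(0)|\ge\frac1{2m}\ge4^{-(m-1)}.
\]
Lemma~\ref{lem:diff} now gives $r\ge\frac\kappa2\sqrt{(m-1)(N-1)}$, as required.
\end{proof}

These bounds are attained.

\begin{theorem}\label{thm:upper}
Suppose that $W^n$ has a matched metric for every $n$. Then for $4\le\ell\le n$
there is an $\ell$-weakly matched metric of degree
$O\bigl(\sqrt{n\min\{\ell,\log n\}}\bigr)$. If $W$ is not resonant, there is a
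matched metric of degree $O(\sqrt{n\log n})$.
\end{theorem}

The proof rests on two lemmas. The first supplies an additive symmetric function
that ranks inputs correctly but need not vanish on the diagonal. It follows the
usual proof of Kolmogorov's reversibility criterion \cite{Kelly}. For the BAC,
the cycle identity in its proof appears in \cite{Pop,Qureshi}, and a real-valued
function of this kind is the symmetric discrepancy of \cite{CR}.

\begin{lemma}\label{lem:rho}
Suppose that $W^n$ has a matched metric for every $n$. Then for each $n\ge2$
there are a symmetric function $\rho:A\times A\to\Z$ and a positive integer
$M=n^{O(1)}$ such that, on $A^n$, we have $|\rho(x,y)|\le M$ and \emph{(M1)} and
\emph{(M2)} hold with $\rho$ in place of $d$.
\end{lemma}

\begin{proof}
Let $x=(a_1,\dots,a_k)$, and let $y$ and $z$ be its cyclic shifts to the left
and to the right. The pairs $(x,y)$ and $(z,x)$ have the same joint type, so an
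invariant matched metric on $A^k$ has $d(x,y)=d(x,z)$. By (M1), with indices
modulo $k$,
\begin{equation}\label{eq:cycle}
\sum_{i=1}^kc(a_i,a_{i+1})=\sum_{i=1}^kc(a_{i+1},a_i)\quad\text{in }[0,\infty].
\end{equation}

Draw an arrow $a\to b$ when $c(a,b)<\infty$. By \eqref{eq:cycle}, the differences
$c(a,b)-c(b,a)$ sum to zero around every cycle of two-way arrows. Hence there is
a $\psi:A\to\R$ with $c(a,b)+\psi(a)=c(b,a)+\psi(b)$ on all two-way arrows.

Let $h(a)$ be the number of letters reachable from $a$, including $a$. Then
$h(a)=h(b)$ on two-way arrows. By \eqref{eq:cycle}, a one-way arrow $a\to b$ lies
on no directed cycle, so it has $h(a)>h(b)$. For large $K$ put
$\varphi=\psi+Kh$, and define
\[
\rho_0(a,b)=\rho_0(b,a)=c(a,b)+\varphi(a)\qquad\text{whenever }a\to b.
\]
This is consistent on two-way arrows. On pairs joined by no arrow put
$\rho_0=K+\max\varphi$. Then $\rho_0(a,b)-\varphi(a)$ equals $c(a,b)$ when this
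cost is finite, and tends to infinity with $K$ otherwise. So $\rho_0$ satisfies
(M1) and (M2) on $A^n$ once $K$ is large enough.

It remains to round $\rho_0$. View it as a vector in $\R^s$, where
$s=|A|(|A|+1)/2$. Each difference $\rho_0(x,y)-\rho_0(x,z)$ has the form
$\langle\lambda,\rho_0\rangle$ with $\lambda\in\{-n,\dots,n\}^s$. For every
$\lambda$ in this box impose the constraint $\langle\lambda,\xi\rangle\ge1$ if
$\langle\lambda,\rho_0\rangle>0$, and $\langle\lambda,\xi\rangle=0$ if
$\langle\lambda,\rho_0\rangle=0$. The resulting polyhedron contains a multiple
of $\rho_0$. It contains no line, because the box contains the unit vectors and
their negatives. So it has a vertex. By Cramer's rule, a positive multiple
$\rho$ of this vertex has integer entries of absolute value at most $s!\,n^s$.
Take $M=s!\,n^{s+1}$.
\end{proof}

The second lemma supplies an additive function that detects the diagonal and
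respects ties. The \emph{error matrix} of a pair of words is its joint type with
the diagonal set to zero. Every nonnegative integer matrix $X$ with zero
diagonal occurs in this way, and we write $c(X)$ for the cost of such a pair.
Thus $W$ is resonant exactly when there are error matrices $Z$ and $U\ne0$ with
\begin{equation}\label{eq:res}
c(Z)=c(Z^T)+c(U)<\infty.
\end{equation}

\begin{lemma}\label{lem:delta}
If $W$ is not resonant, there is an integer-valued semimetric $\delta$ on $A$
such that, for words of any length, $c(x,y)=c(x,z)<\infty$ implies
$\delta(x,y)=\delta(x,z)$.
\end{lemma}

\begin{proof}
The matrices $Y+Y^T-Z-Z^T$, where $Y,Z$ are error matrices with
$c(Y)=c(Z)<\infty$, form an additive group $L$. We view them as integer vectors
indexed by unordered pairs of distinct letters.

Suppose that one of them is nonnegative and nonzero. After subtracting their
entrywise minimum, we may assume that $Y$ and $Z$ have disjoint supports. If
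$Z_{ab}>0$, then $Y_{ab}=0$, and so $Y_{ba}\ge Z_{ab}$. Thus $U=Y-Z^T$ is a
nonzero error matrix satisfying \eqref{eq:res}, a contradiction.

A nonzero rational polyhedral cone contains a nonzero rational vector, so the
real span of $L$ contains no nonzero nonnegative vector either. Stiemke's
theorem (see \cite{Schrijver}) states that such a subspace is orthogonal to a
strictly positive vector. Rational points are dense in $L^\perp$, so this vector
may be taken to be integral. Its entries are the required values $\delta(a,b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\rho$ and $M$ from Lemma~\ref{lem:rho}. For an integer-valued semimetric
$\delta$ on $A$, put $N=n\max_{a,b}\delta(a,b)$. For $4\le m\le N$ define
\begin{equation}\label{eq:metric}
d(x,y)=\bigl(10M+\rho(x,y)\bigr)\bigl(1-E_{N,m}(\delta(x,y))\bigr),
\end{equation}
with $E_{N,m}$ from Lemma~\ref{lem:cheb}(ii). This function is symmetric,
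vanishes on the diagonal, and lies in $[8M,12M]$ elsewhere. It is therefore a
metric, and its degree is at most $1+5\sqrt{Nm}$.

Let $m_1=\lceil\log_2(30M)\rceil=O(\log n)$. If $m=m_1$ and $x\ne y$, then
$d(x,y)$ differs from the integer $10M+\rho(x,y)$ by less than $\frac12$, so
(M1) holds. If $W$ is not resonant, we take $\delta$ from Lemma~\ref{lem:delta}.
Then both factors in \eqref{eq:metric} respect ties, and (M2) holds as well.

For weak matching, let $\delta$ be the Hamming metric and $m=\min\{\ell,m_1\}$.
The case $m=m_1$ was just treated. If $m=\ell$, then $d(x,y)=10M+\rho(x,y)$
whenever the Hamming distance is between $1$ and $\ell$, which suffices.
\end{proof}

\begin{example}[\textbf{The $Z$-channel}]
Here one may take $\rho(1,1)=0$, $\rho(0,0)=n$ and $\rho(0,1)=n+1$, with
$\delta$ the Hamming metric $d_H$. Put $M=n(n+1)$ and
$m=\lceil\log_2(30M)\rceil$. For $n\ge m$,
\[
d(x,y)=\Bigl(10M+n\sum_{i=1}^n(1-x_iy_i)+d_H(x,y)\Bigr)
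\bigl(1-E_{n,m}(d_H(x,y))\bigr)
\]
is a metric matched to the $n$-fold $Z$-channel. By Theorem~\ref{thm:lower}, its
degree is within a constant factor of the least possible.
\end{example}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove case (c) of
Theorem~\ref{thm:main} and complete the proof of Theorem~\ref{thm:weak}.

\section{Resonant channels}\label{sec:res}

A tie remains a tie when the same pair of words of finite cost is appended to
both sides. For a metric of low degree, this turns each tie into a polynomial
identity, which can then be evaluated at ``error matrices'' with negative
entries. Resonance makes these identities very restrictive.

\begin{theorem}\label{thm:res}
Let $Z$ and $U\ne0$ be error matrices satisfying \eqref{eq:res}, and let $m$ be
the sum of the entries of $Z+Z^T+U$. Every semimetric matched to $W^n$ has
degree $\Omega(n)$. If $c(U^T)<\infty$ and $n\ge2m$, its degree is at least
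$n-m+2$.
\end{theorem}

We use the following standard interpolation fact.

\begin{lemma}\label{lem:simplex}
If a polynomial of degree at most $K$ vanishes at all nonnegative integer
vectors with coordinate sum $K$, then it vanishes at all real vectors with
coordinate sum $K$.
\end{lemma}

\begin{proof}
For such an integer vector $k$, the polynomial $\prod_i\binom{\xi_i}{k_i}$ has
degree $K$, equals $1$ at $k$, and vanishes at the others. The number of these
vectors equals the dimension of the space of polynomials of degree at most $K$
on the hyperplane. So evaluation at them is a bijection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
Let $d$ be an invariant matched semimetric of degree $r$, where $n\ge2m$. We may
assume that $r\le n-m+1$.

We describe a pair $(x,y)$ by its error matrix $X$ and the vector $\pi$ of
letter counts of $x$. These are linear coordinates for the joint type, so
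$d(x,y)=D(\pi,X)$ for a polynomial $D$ of degree at most $r$. Nonnegative
integer data $(\pi,X)$ come from a pair of words in $A^n$ exactly when $\pi$ has
sum $n$ and dominates the vector of row sums of $X$. The letter counts of $y$
are $\pi+\partial X$, where $\partial X$ is the vector of column sums minus the
vector of row sums.

We claim that, for all real $\pi$ with sum $n$ and all real $X$ with zero
diagonal,
\begin{equation}\label{eq:ids}
D(\pi,0)=0,\qquad D(\pi,X)=D(\pi+\partial X,X^T),
\end{equation}
and that, if $X$ is supported on pairs of finite cost,
\begin{equation}\label{eq:period}
D(\pi,X+Z)=D(\pi,X+Z^T+U).
\end{equation}
The identities \eqref{eq:ids} hold for all pairs of words, and hence everywhere
by Lemma~\ref{lem:simplex}.

For \eqref{eq:period}, let $\mu$ be the vector of row sums of $Z+Z^T+U$. Take
any pair of words of length $n-m$ and finite cost, with data $(\pi-\mu,X)$. Then
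$(\pi,X+Z)$ and $(\pi,X+Z^T+U)$ describe two inputs of equal finite cost for one
received word, so \eqref{eq:period} holds by (M2). The two sides of
\eqref{eq:period} are translates of one polynomial. Their difference therefore
has degree at most $r-1\le n-m$ in the joint type of the shorter pair.
Lemma~\ref{lem:simplex}, with one variable for each pair of letters of finite
cost, proves the claim.

\textit{Case 1: $c(U^T)<\infty$.} We apply \eqref{eq:period}, then the symmetry
in \eqref{eq:ids}, then \eqref{eq:period} again. For a suitable $\pi'$ with sum
$n$ this gives
\[
D(\pi,U+U^T)=D(\pi,Z-Z^T+U^T)=D(\pi',Z^T-Z+U)=D(\pi',0)=0.
\]
Since $n\ge2m$, we can choose $\pi$ so that the left side is the distance
between two distinct words. This contradiction shows that $r\ge n-m+2$.

\textit{Case 2: $c(U^T)=\infty$.} There are letters $a,b$ with $U_{ab}>0$ and
$c(a,b)<\infty=c(b,a)$. Let $I$ be the error matrix with a single $1$ in
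position $(a,b)$. Put $\omega=\partial(I^T)$ and $G(\pi)=D(\pi,I)$, so that
$D(\pi,I^T)=G(\pi+\omega)$. Whenever the data involved come from pairs of words,
(M1) and (M2) give
\begin{equation}\label{eq:sandwich}
G(\pi)\le D(\pi,X)<G(\pi+\omega)\qquad\text{if }c(I)\le c(X)<\infty.
\end{equation}
In particular, $G(\pi)<G(\pi+\omega)$.

By \eqref{eq:res} we have $Z\ne0$. Replace $Z$ and $U$ by a common positive
integer multiple so that $c(Z)>c(Z^T)\ge c(I)$. This preserves
\eqref{eq:period}, and iterating that identity gives
\begin{equation}\label{eq:line}
D(\pi,tU)=D(\pi,t(Z-Z^T))\qquad(t\in\Z).
\end{equation}

Put $\nu=2\partial Z$. Fix a vector of letter counts $\pi_0$ with all entries at
least $\lfloor n/|A|\rfloor$, and let $N=\lfloor\varepsilon n\rfloor$. Below we
use \eqref{eq:sandwich} only for letter counts within $O(N)$ of $\pi_0$ and
error matrices with entries $O(N)$. For a small enough
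$\varepsilon=\varepsilon(W)>0$, all these data come from pairs of words.

Let $\pi=\pi_0+j\omega$ and $Q(t)=D(\pi,tU)$, where $1\le j\le N-2$. We claim
that
\begin{equation}\label{eq:twosided}
G(\pi-\omega)\le Q(t)\le G(\pi+2\omega)\qquad
\text{for integers }1\le|t|\le N.
\end{equation}
For positive $t$ this follows from \eqref{eq:sandwich}. For negative arguments,
let $1\le t\le N$. By \eqref{eq:line} and \eqref{eq:ids},
\[
Q(-t)=D(\pi,t(Z^T-Z))=D(\pi-t\nu,t(Z-Z^T))=D(\pi-t\nu,tU).
\]
By \eqref{eq:sandwich}, this lies between $G(\pi-t\nu)$ and
$G(\pi-t\nu+\omega)$. Next, for $\pi'=\pi\pm\omega$, apply \eqref{eq:sandwich}
to both sides of the identity $D(\pi',2tZ^T)=D(\pi'-t\nu,2tZ)$. We obtain
\[
G(\pi')<G(\pi'-t\nu+\omega)\qquad\text{and}\qquad G(\pi'-t\nu)<G(\pi'+\omega).
\]
The first inequality at $\pi'=\pi-\omega$ and the second at $\pi'=\pi+\omega$
complete the proof of \eqref{eq:twosided}.

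It remains to choose $j$. The polynomial $\Gamma(j)=G(\pi_0+j\omega)$ has degree
at most $r$, and its values at $0,\dots,N$ are positive and increasing. If
$r>N/10$ we are done. Otherwise Lemma~\ref{lem:growth} gives
$\Gamma(N)\le e^{4r}\Gamma(\lfloor5N/8\rfloor)$. There is room for
$\lfloor N/8\rfloor$ steps of length $3$ between these two arguments. So either
$4r\ge\lfloor N/8\rfloor\log\frac32$, and we are done, or
$\Gamma(j+2)\le\frac32\Gamma(j-1)$ for some $1\le j\le N-2$. For this $j$, the
polynomial $Q/\Gamma(j+2)$ vanishes at $0$ and, by \eqref{eq:twosided}, lies in
$[\frac23,1]$ at all other integers in $[-N,N]$. By (P3),
$r=\Omega(N)=\Omega(n)$.
\end{proof}

When all transition probabilities are positive we are always in Case~1. Since
every metric has degree at most $n$, this proves case (d) and completes the
proof of Theorem~\ref{thm:main}.

\begin{example}
For the BAC with $(p,q)=(\frac17,\frac37)$ we have $c(1,0)=\log4=2c(0,1)$. So
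\eqref{eq:res} holds when $Z$ has a single $1$ in position $(1,0)$ and $U=Z^T$,
and then $m=3$. Thus, for $n\ge6$, no metric matched to the $n$-fold extension
of this channel is a sum of terms that each ignore two of the $n$ coordinates.
\end{example}

\end{document}
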